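# The Exact Sparsity Threshold for Orthogonal Matching Pursuit to Reconstruct Sparse Polynomials, with and without Preconditioning

Claude

*Autonomous unpublished manuscript*

**Abstract:** The known guarantees for orthogonal matching pursuit (OMP) to reconstruct sparse polynomials from random samples depend on a uniform bound $K$ for the basis. We ask whether $K$ really governs the algorithm. For $n$ real orthonormal functions sampled at $m$ independent points from their orthogonality measure, with $\ln n\ll m\le n$, we study the largest $s$ for which OMP recovers every $s$-sparse polynomial in $s$ iterations. First, for every system with a fixed uniform bound, we determine this threshold up to a factor $1+o(1)$ in probability. It depends only on mixed fourth moments. The trigonometric, Chebyshev and preconditioned Legendre systems all need asymptotically $2s^2\ln(n/s)$ samples, and no system with a fixed uniform bound needs fewer. Next, we drop uniform boundedness. Legendre polynomials with uniformly distributed points need asymptotically $(8/\pi^2)s^2\ln s\,\ln(n/s)$ samples, so preconditioning saves OMP only a logarithm. Finally, for ultraspherical weights $(1-x^2)^\alpha$ with $\alpha>0$, the number of samples has order $s^{2\alpha+2}\ln n$, and no method that is stable under noise achieves a smaller order.

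**Keywords:** orthogonal matching pursuit; orthonormal system; sharp threshold; mutual coherence; Legendre polynomials; preconditioning

**MSC:** 41A10; 42C05; 60E15; 94A12

## 1. Introduction

Let $\phi_0,\dots,\phi_{n-1}$ be real functions that are orthonormal for a probability measure $\omega$ on a set $\Omega$. A polynomial $g=\sum_k c_k\phi_k$ is $s$-sparse if $\mathbf c=(c_k)$ has at most $s$ nonzero entries. We draw $x_1,\dots,x_m$ independently from $\omega$ and observe $\Phi\mathbf c$, where $\Phi=(\phi_k(x_i))\in\mathbb R^{m\times n}$.

### 1.1. The Sparsity Threshold of OMP

At each iteration, OMP selects a column whose inner product with the residual is largest in absolute value. It then refits the data by least squares on all selected columns.

Let $s(\Phi)$ be the largest $s$ such that every vector with $t\le s$ nonzero entries is recovered in $t$ iterations, however ties are broken. We call $s(\Phi)$ the *sparsity threshold*. Running OMP for a large multiple of $s$ iterations leads to a different theory [1], which is not considered here.

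### 1.2. Recovery Guarantees for Uniformly Bounded Systems

Tropp [2] proved that OMP succeeds if the mutual coherence $\mu(\Phi)$, the largest absolute cosine between two columns, is below $1/(2s-1)$. Kunis and Rauhut [3] deduced that $m\ge Cs^2\ln n$ samples suffice for trigonometric polynomials. In the other direction, Rauhut [4] showed that uniform recovery fails for random Fourier samples when $m$ is below order $s^{3/2}$.

For systems with $|\phi_k|\le K$, Huang, Feng and Wang [5] gave the condition
$$m>\tfrac83K^2(p+2)s^2\ln n \tag{1}$$
for success with probability $1-n^{-p}$. It rests on their argument, based on the law of large numbers, that randomness relaxes the coherence condition to $\mu(\Phi)<1/s$. They tabulate (1) for three systems, which are thereby ranked by $K$. They also replace the Legendre polynomials by a preconditioned system in order to keep $K$ bounded.

This suggests a question. *Does OMP depend on $K$ at all? Is the ranking real, and is preconditioning needed?*

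### 1.3. Recovery Guarantees without Uniform Boundedness

The preconditioning is due to Rauhut and Ward [6]. With it, $\ell_1$-minimization needs a number of samples that is linear in $s$, up to logarithms. Without it, Tran and Webster [7] used the pointwise envelope of the Legendre polynomials to show that order $s^2\ln^2s\,\ln^2n$ uniform samples suffice for $\ell_1$-minimization. We borrow their idea of working with the envelope. For least squares in the fixed space of polynomials of degree $s$, Adcock, Platte and Shadrin [8] identified the sampling rate $s^{2\alpha+2}$ for nodes distributed according to a Jacobi weight. These works do not treat $s$ iterations of OMP, and (1) is vacuous for Legendre polynomials because $K^2=2n-1$.

### 1.4. Contributions

All our results concern the range
$$n\to\infty,\qquad m\le n,\qquad \lambda:=m/\ln n\to\infty. \tag{2}$$

Firstly, we find $s(\Phi)$, with its leading constant, for every real system with a fixed bound $K$ (Theorem 2). The answer is a formula in the moments $\mathbb E\phi_j^2\phi_k^2$. The three systems of [5] have the same threshold, and it is the best possible among such systems. We also prove an asymptotic form of the condition $\mu(\Phi)<1/s$ and show that its constant $1$ cannot be improved (Corollary 1).

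Secondly, we treat ultraspherical polynomials without preconditioning (Theorem 3). We obtain the leading constant for $-1/2<\alpha\le0$ and the order for $\alpha>0$. The Legendre case $\alpha=0$ is critical.

Finally, among the weights with $\alpha>-1/2$, OMP reaches the order of sparsity allowed by stability exactly when $\alpha>0$ (Corollary 2).

Sharp asymptotics for the coherence are known for matrices with independent entries [9]. Here the inner products of the columns are strongly dependent. To avoid estimating their correlations, we produce a failure event of probability only $1/n$ and amplify it by concentration. This is in the spirit of Frieze's argument for random graphs [10].

Section 2 collects the tools. Section 3 contains the theorems and proofs, Section 4 evaluates the threshold for common systems, and Section 5 concludes.

## 2. Preliminaries

### 2.1. Notation

We assume (2) throughout, so $\ln n\le\ln(n^2/m)\le2\ln n$. The system may change with $n$. Positive constants $c,C$ may depend on $K$ or $\alpha$, but not on $m$ or $n$. We write $X\sim_PY$ if $X/Y\to1$ in probability, and $X\asymp_PY$ if both $X/Y$ and $Y/X$ are bounded in probability.

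For a measurable set $B\subset\Omega$, put
$$X^B_{jk}=\phi_j\phi_k1_B-\mathbb E[\phi_j\phi_k1_B],\qquad D^B_{jk}=\frac1m\sum_{i=1}^mX^B_{jk}(x_i).$$
Then $D:=D^\Omega=G-I$, where $G=\Phi^\top\Phi/m$. Let $\|H\|_{(s)}$ be the largest spectral norm of a principal submatrix of $H$ of order at most $s$, and set
$$\nu=\max_{j,k}|D_{jk}|,\qquad \delta_s=\|D\|_{(s)},\qquad Z_s=\max_{|S|\le s,\ j\notin S}\ \sum_{k\in S}|D_{jk}|.$$

### 2.2. The Exact Recovery Condition

OMP may be run either with $A=\Phi/\sqrt m$ or with the matrix $A$ obtained by normalizing the columns of $\Phi$. Our thresholds hold for both versions. Define
$$E_s=\max_{|S|\le s,\ j\notin S}\|A_S^\dagger A_j\|_1 .$$

**Proposition 1** ([2]). *Suppose that any $s$ columns of $A$ are linearly independent. If $E_s<1$, then $s(\Phi)\ge s$. If $E_s>1$, then $s(\Phi)<s$.*

Neither statement needs normalized columns. Both follow from the identity $\langle A_j,\mathbf r\rangle=\langle A_S^\dagger A_j,A_S^\top\mathbf r\rangle$ for $\mathbf r$ in the range of $A_S$. For the second, choose the data $\mathbf r$ so that $A_S^\top\mathbf r$ is the sign vector of $A_S^\dagger A_j$. The first selection then lies outside $S$.

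### 2.3. Probability Inequalities

**Proposition 2.** *Let $f$ satisfy $\mathbb Ef=0$, $|f|\le U$ and $\mathbb Ef^2=\sigma^2$. Write $\bar f=m^{-1}\sum_if(x_i)$.*

(a) *(Bernstein.) For $u>0$, we have $\mathbb P(|\bar f|\ge u)\le2\exp\big(-mu^2/(2\sigma^2+2Uu/3)\big)$.*

(b) *(Kolmogorov [11, Lemma 8.1].) For each $\eta>0$ there are $C_\eta,c_\eta>0$ such that, if $mu^2\ge C_\eta\sigma^2$ and $0<uU\le c_\eta\sigma^2$, then*
$$\mathbb P(\bar f>u)\ge\exp\big(-(1+\eta)mu^2/(2\sigma^2)\big).$$

(c) *(Talagrand's inequality [12,13].) Let $Y=\max_f\bar f$ over a finite class of centered functions bounded by $U$, with variances at most $\sigma^2$. For $h>0$, with probability at least $1-2e^{-h}$,*
$$|Y-\mathbb EY|\le C\Big(\sqrt{(\sigma^2+U\,\mathbb EY)h/m}+Uh/m\Big).$$

The next statement follows from [14, Theorem 1.1], in the corrected form recorded in [15, Theorem 2.6].

**Proposition 3.** *There are absolute constants $c,C,\delta_0>0$ with the following property. Let $V_1,\dots,V_m$ be independent copies of $V\in\mathbb R^n$, where $\Sigma=\mathbb EVV^\top\preceq I$ and $s\|V\|_\infty^2\le y$ for some $y\ge1$. Suppose that $0<\delta<\delta_0$ and $m\ge Cy\delta^{-2}\ln(en)\ln^4(y/\delta)$. Then, with probability at least $1-2\exp(-c\delta^2m/y)$,*
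$$\Big\|\frac1m\sum_iV_iV_i^\top-\Sigma\Big\|_{(s)}\le C\delta .$$

### 2.4. Ultraspherical Polynomials

Fix $\alpha>-1/2$ and put $a=2\alpha+2>1$. Let $p_k$ be the orthonormal polynomials for the probability measure proportional to $(1-x^2)^\alpha dx$ on $[-1,1]$. Under $x=\cos\theta$, this measure has a density $\rho(\theta)$ proportional to $\sin^{a-1}\theta$ on $(0,\pi)$. We abbreviate $p_k(\cos\theta)$ to $p_k$.

**Proposition 4** ([16, Theorem 1]; [17, Section 4.7 and Theorem 8.21.13]). *Uniformly in $k$ and $\theta$,*
$$\rho p_k^2\le C, \tag{3}$$
$$\pi\rho p_k^2=1+\cos\!\Big((2k+a-1)\theta-\tfrac{(a-1)\pi}2\Big)+O\Big(\min\Big\{1,\frac1{k\sin\theta}\Big\}\Big)\qquad(k\ge1). \tag{4}$$
*Moreover, $xp_k=b_{k+1}p_{k+1}+b_kp_{k-1}$, where $b_k=\frac12+O(k^{-2})$.*

## 3. The Sparsity Threshold for OMP to Reconstruct Sparse Polynomials

We first prove a general criterion. We then apply it to bounded systems and to ultraspherical polynomials.

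### 3.1. The Estimation of the Exact Recovery Constant

**Lemma 1.** *If $\nu,\delta_s\le1/2$, then $E_s=(1+O(\nu))\big(Z_s+O(s\nu\delta_s)\big)$, with absolute implied constants.*

**Proof.** We have $\Phi_S^\dagger\Phi_j=G_{SS}^{-1}\mathbf u$, where $\mathbf u=(D_{kj})_{k\in S}$. Moreover,
$$\|G_{SS}^{-1}\mathbf u-\mathbf u\|_1\le\sqrt s\,\frac{\delta_s}{1-\delta_s}\|\mathbf u\|_2\le2s\nu\delta_s .$$
Normalizing the columns multiplies the $k$th entry of $\Phi_S^\dagger\Phi_j$ by $(G_{kk}/G_{jj})^{1/2}=1+O(\nu)$. □

Fix a set $B$, which may depend on $n$, and let $\sigma_{jk}^2=\mathbb E(X_{jk}^B)^2$. Let $\sigma_j(r)$ be the $r$th largest of the numbers $\sigma_{jk}$ with $k\ne j$. Define
$$W=\max_j\ \max_{1\le r<n}\ \sigma_j(r)^2\ln\frac{r^2}m,\qquad v=\frac W{\ln n},\qquad s_*=\sqrt{\frac mW}. \tag{5}$$

**Theorem 1.** *Assume (2) and the following conditions:*

- (A1) *$c\le v\le C\ln\lambda$, and $\sigma_{jk}^2\le Cv$ for all $j,k$;*
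- (A2) *$\phi_k^2\le M$ on $B$ for all $k$, where $M=o(s_*v)$;*
- (A3) *$\max_{j,k}|D_{jk}-D_{jk}^B|=o_P(1/s_*)$;*
- (A4) *$\delta_{\lfloor2s_*\rfloor}=o_P(1)$.*

*Then $\nu=O_P(1/s_*)$. For each fixed $\tau\in(0,2]$ and $s=\lfloor\tau s_*\rfloor$, both $Z_s$ and $E_s$ tend to $\tau$ in probability. Consequently, $s(\Phi)\sim_Ps_*$.*

**Proof.** By (A1), $s_*^2=\lambda/v\to\infty$ and $c\ln n\le W\le C\ln^2n$. Let
$$Y_j=\max_{|S|=s,\ j\notin S}\ \sum_{k\in S}|D_{jk}^B|,$$
and fix $\eta\in(0,1)$. All estimates below are for large $n$.

*Step 1: single entries.* For fixed $t>0$, Proposition 2(a), (A1) and (A2) give, uniformly in $j,k$,
$$\mathbb P\big(|D_{jk}^B|\ge t/s_*\big)\le2\exp\Big(-\frac{t^2W}{2\sigma_{jk}^2+o(v)}\Big)\le2n^{-c_1t^2}, \tag{6}$$
where $c_1>0$ is a constant. Choose $t_0$ with $c_1t_0^2=3$. Then $\max_{j,k}|D^B_{jk}|\le t_0/s_*$ with probability at least $1-2/n$. By (A3), $\nu=O_P(1/s_*)$.

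*Step 2: concentration.* The variable $Y_j$ is the maximum of $\bar f$ over the functions $f=\sum_{k\in S}\epsilon_kX_{jk}^B$ with $\epsilon_k=\pm1$. These satisfy $|f|\le2Ms$. By orthonormality,
$$\mathbb Ef^2\le M\,\mathbb E\Big(\sum_{k\in S}\epsilon_k\phi_k\Big)^2=Ms .$$
Furthermore, $Ms\ln n/m=Ms/(s_*^2v)\to0$ by (A2). Proposition 2(c) with $h=2\ln n$ therefore provides $\gamma_n\to0$, independent of $j$, such that
$$\mathbb P\big(|Y_j-\mathbb EY_j|>\gamma_n(1+\mathbb EY_j)\big)\le2n^{-2}. \tag{7}$$

*Step 3: upper bound.* Fix $j$, and let $N_j$ count the indices $k\neq j$ with $|D_{jk}^B|\ge(1+\eta)/s_*$. Let $P_r$ be the probability of this event for the index of rank $r$.

For $r>\sqrt m$, put $\ell_r=\ln(r^2/m)\in(0,2\ln n]$. Then $\sigma_j(r)^2\le W/\ell_r$ and $v\le2W/\ell_r$. The first inequality of (6) gives
$$P_r\le2\exp\Big(-\frac{(1+\eta)^2\ell_r}{2+o(1)}\Big)\le2\Big(\frac{\sqrt m}r\Big)^{1+\eta}.$$
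The second gives $P_r\le2n^{-c_1}$ for every $r$. Splitting the sum over $r$ at $\sqrt m\,n^{c_1/2}$, we obtain
$$\mathbb EN_j\le C_\eta\sqrt m\,n^{-c_1\eta/2}=o(s),$$
because $\sqrt m=s_*\sqrt W\le Cs_*\ln n$.

Thus, with probability at least $1/2$, we have $N_j\le\eta s$ together with the bound of Step 1. On this event, $Y_j\le\tau(1+\eta+t_0\eta)$. The event must intersect the complement of the event in (7). Hence, uniformly in $j$,
$$\mathbb EY_j\le\tau(1+\eta+t_0\eta)+o(1).$$

*Step 4: lower bound.* Let $(j,r)$ attain the maximum in (5). Then $r>\sqrt m$ and $\sigma_j(r)^2=W/\ell_r\ge v/2$. Each of the $r$ indices $k$ of largest variance therefore has $v/2\le\sigma_{jk}^2\le Cv$.

Put $u=(1-\eta)/s_*$. For these indices, $mu^2/\sigma_{jk}^2\to\infty$ and $uM/\sigma_{jk}^2\to0$, uniformly in $k$. Proposition 2(b) yields
$$\mathbb P(D_{jk}^B>u)\ge\exp\Big(-\frac{(1+\eta)(1-\eta)^2W}{2\sigma_j(r)^2}\Big)\ge e^{-\ell_r/2}=\frac{\sqrt m}r .$$
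Let $N$ count the indices $k\ne j$ with $D^B_{jk}>u$. Then $\mathbb EN\ge\sqrt m=s_*\sqrt W\ge2s$. Since $N\le n$, it follows that
$$\mathbb P(N\ge s)\ge s/n>2n^{-2}.$$
On this event, $Y_j\ge su$. Comparing with (7) once more gives $\mathbb EY_j\ge\tau(1-\eta)-o(1)$.

As $\eta$ is arbitrary, $\max_j\mathbb EY_j\to\tau$. A union bound in (7) shows that $\max_jY_j\to\tau$ in probability, and (A3) gives $Z_s\to\tau$. Since $s\nu=O_P(1)$ and $\delta_s=o_P(1)$, Lemma 1 gives $E_s\to\tau$. Finally, apply Proposition 1 with $\tau$ slightly below and slightly above $1$. □

### 3.2. The Threshold for Uniformly Bounded Systems

Here we take $B=\Omega$. For $j\ne k$, the variance $\sigma_{jk}^2$ is then the mixed fourth moment
$$q_{jk}=\mathbb E\,\phi_j^2\phi_k^2 .$$

**Theorem 2.** *Assume (2), and let $|\phi_k|\le K$ for a fixed $K$. Then*
$$s(\Phi)\sim_P\sqrt{m/W},$$
*where $W$ is given by (5) with $\sigma_{jk}^2=q_{jk}$. Moreover,*
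$$(1-o(1))\ln\frac{n^2}m\le W\le K^2\ln\frac{n^2}m . \tag{8}$$

**Proof.** The upper bound in (8) follows from $q_{jk}\le K^2$. For the lower bound, Jensen's inequality gives
$$\frac1{n^2}\sum_{j,k}q_{jk}=\mathbb E\Big(\frac1n\sum_k\phi_k^2\Big)^2\ge1 .$$
Hence some row of $(q_{jk})$ has average at least $1$. For $\eta\in(0,1)$, at least $\eta n/K^2$ entries of that row are at least $1-\eta$. After discarding the diagonal entry, we get $W\ge(1-\eta)\big(\ln(n^2/m)-C_\eta\big)$.

It follows that $v\asymp1$ and $s_*\asymp\sqrt\lambda$. Conditions (A1)–(A3) hold with $M=K^2$. Condition (A4) follows from Proposition 3 with $y=2K^2s_*$ and any fixed small $\delta$, since $\sqrt\lambda\ln^4\lambda=o(\lambda)$. Now apply Theorem 1. □

**Remark 1.** Both ends of (8) are attained. The Walsh functions have $q_{jk}=1$. If they are placed on a set of probability $K^{-2}$, multiplied by $K$ and extended by zero, then $q_{jk}=K^2$.

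**Corollary 1.** *Under the assumptions of Theorem 2, $s(\Phi)\mu(\Phi)\ge1-o_P(1)$. For the Walsh system with $n=2^d$ and $\ln m=o(\ln n)$, the product $s(\Phi)\mu(\Phi)$ tends to $1$ in probability.*

**Proof.** Take $s=\lfloor s_*\rfloor$. Then $Z_s\le s(1+\nu)\mu(\Phi)$, while $Z_s\to1$, $\nu\to0$ and $s(\Phi)/s\to1$ in probability. This proves the first claim.

For the Walsh system, $W\sim2\ln n$. Its off-diagonal Gram entries are the sample means of the $n-1$ nontrivial characters, and each is an average of $m$ independent signs. Hoeffding's inequality and a union bound give $\mu(\Phi)\le(1+o_P(1))\sqrt{2\ln n/m}$. □

### 3.3. The Threshold without Preconditioning

In this subsection, $\phi_k=p_k$ and $\theta_0=\lambda^{-1/a}$. We will use the following consequence of (3). For $0<t<1$ and $J=\{\sin\theta\le t\}$,
$$\mathbb E\max_{j,k}|D^J_{jk}|\le C\,\mathbb E[1_J/\rho]\le Ct . \tag{9}$$

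The first two lemmas locate the sparsity at which the columns become ill-conditioned.

**Lemma 2.** *If $s\theta_0\to0$, then $\delta_s=o_P(1)$.*

**Proof.** Fix small $h,\xi>0$, and choose the integer $L$ with $2^{-L}\le h/s<2^{1-L}$. Partition the domain into $J=\{\sin\theta\le2^{-L}\}$ and the sets
$$B_i=\{2^{i-L}<\sin\theta\le2^{i+1-L}\},\qquad0\le i<L .$$
By (9), $\mathbb E\|D^J\|_{(s)}\le Cs2^{-L}\le Ch$.

The set $B_i$ has probability $w_i\asymp2^{(i-L)a}$. Thus $mw_i\ge\Lambda2^{ia}\ln n$, where $\Lambda=c\lambda(h/s)^a\to\infty$. If $m_i$ is the number of sampling points in $B_i$, then
$$\mathbb E\sum_i\Big|\frac{m_i}{mw_i}-1\Big|\le\sum_i(mw_i)^{-1/2}\to0. \tag{10}$$
We may therefore assume that $mw_i/2\le m_i\le2mw_i$ for all $i$.

Condition on the set to which each point belongs. Under the conditional law on $B_i$, the vector $V=\sqrt{w_i}\,(p_k(x))_{k<n}$ has second moment matrix $\Sigma_i\preceq I$. By (3),
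$$s\|V\|_\infty^2\le Cs2^{i-L}\le C2^i .$$
Apply Proposition 3 with $y=C2^i$ and $\delta=\xi2^{-i(a-1)/4}$. It requires at most
$$C_\xi2^{i(a+1)/2}(i+1)^4\ln n\le C'_\xi2^{ia}\ln n$$
points, because $a>1$. This is less than $m_i$ for large $n$. The failure probabilities sum to at most
$$\sum_i2\exp\big(-c\xi^2\Lambda2^{i(a-1)/2}\ln n\big)=o(1).$$

Writing $\widehat\Sigma_i$ for the empirical second moment matrix, we have
$$D^{B_i}=\frac{m_i}{mw_i}(\widehat\Sigma_i-\Sigma_i)+\Big(\frac{m_i}{mw_i}-1\Big)\Sigma_i .$$
Together with (10), this gives $\sum_i\|D^{B_i}\|_{(s)}\le C\xi+o_P(1)$. Since $h$ and $\xi$ are arbitrary, the lemma follows. □

**Lemma 3.** *If $s\theta_0\to\infty$, then the infimum of $\|\Phi\mathbf c\|_2/(\sqrt m\,\|\mathbf c\|_2)$ over nonzero $s$-sparse vectors is $o_P(1)$.*

**Proof.** Fix $\beta\in(1/a,1)$. By decreasing $s$, we may assume $s\le\lambda^\beta$. Put $L=\lfloor s/2\rfloor$ and $N=\lfloor n/L\rfloor-1$, so that $N\ge n^{1-\beta}$ for large $n$. For $1\le r\le N$, define
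$$f_r=\sum_{l=1}^Lz_l\,p_{rL+l-1},\qquad z_l=\sqrt{\frac2{L+1}}\,\sin\frac{\pi l}{L+1}.$$
These polynomials have unit norm and disjoint coefficient supports. The recurrence in Proposition 4 gives
$$\mathbb E[xf_r^2]=\cos\frac\pi{L+1}+O(L^{-2}),$$
so $\mathbb E[(1-x)f_r^2]\le CL^{-2}$.

Let $R\to\infty$ so slowly that $R^{a/2}\lambda L^{-a}\to0$, and put $J=\{1-x\le R/L^2\}$. Then
$$\mathbb E[f_r^21_{J^c}]\le C/R,\qquad\omega(J)\le CR^{a/2}L^{-a}.$$
In particular, the number $d$ of sampling points in $J$ is $o_P(\ln n)$.

Write the vector $(f_r(x_i)/\sqrt m)_i$ as $(\mathbf u_r,\mathbf w_r)$, where $\mathbf u_r\in\mathbb R^d$ contains the entries from $J$. Fix $\epsilon\in(0,1)$. By Markov's inequality, with probability at least $1-\epsilon-o(1)$,
$$\frac1N\sum_r\|\mathbf w_r\|_2^2\le\frac{\epsilon^2}4,\qquad\frac1N\sum_r\|\mathbf u_r\|_2^2\le\frac1\epsilon .$$
At least $N/2$ indices then satisfy $\|\mathbf w_r\|_2\le\epsilon$ and $\|\mathbf u_r\|_2\le2/\sqrt\epsilon$.

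An $\epsilon$-separated subset of the ball of radius $2/\sqrt\epsilon$ in $\mathbb R^d$ has at most $(1+4\epsilon^{-3/2})^d$ points. With probability tending to one, this is less than $N/2$. Two of these indices therefore satisfy $\|\mathbf u_r-\mathbf u_{r'}\|_2\le\epsilon$. The coefficient vector $\mathbf c$ of $f_r-f_{r'}$ is $s$-sparse, has norm $\sqrt2$, and satisfies $\|\Phi\mathbf c\|_2\le3\epsilon\sqrt m$. □

**Theorem 3.** *Assume (2), fix $\alpha>-1/2$, and sample $p_0,\dots,p_{n-1}$ from their orthogonality measure.*

(i) *If $-1/2<\alpha<0$, then $\kappa_\alpha=\sup_j\pi^{-1}\int_0^\pi p_j(\cos\theta)^2\,d\theta$ is finite, and*
$$s(\Phi)\sim_P\sqrt{\frac m{\kappa_\alpha\ln(n^2/m)}}.$$

(ii) *If $\alpha=0$, the case of Legendre polynomials and uniform points, then*
$$s(\Phi)\sim_P\pi\sqrt{\frac m{2\ln(m/\ln n)\,\ln(n^2/m)}}.$$

(iii) *If $\alpha>0$, then $s(\Phi)\asymp_P(m/\ln n)^{1/(2\alpha+2)}$.*

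**Proof.** Take $B=\{\sin\theta>\theta_0\}$. By (3), we may use $M=C\theta_0^{1-a}=C\lambda\theta_0$. By (9),
$$\max_{j,k}|D_{jk}-D_{jk}^B|=O_P(\theta_0). \tag{11}$$
Put $v_j=\pi^{-1}\int_Bp_j^2\,d\theta$ and $\bar v=\max_{j<n}v_j$. Since $p_0=1$, we have $\bar v\ge1/2$ for large $n$. Again by (3),
$$\sigma_{jk}^2\le Cv_j\le C\int_B\sin^{1-a}\theta\,d\theta . \tag{12}$$

*Step 1: the value of $W$ for $\alpha\le0$.* For $j\ne k$, orthogonality and (3) give $|\mathbb E[p_jp_k1_B]|\le C\theta_0$. Inserting (4) for $\rho p_k^2$, we find for $k\ge1$ that
$$\sigma_{jk}^2=v_j+\frac1\pi\int_Bp_j^2\cos\!\Big((2k+a-1)\theta-\tfrac{(a-1)\pi}2\Big)d\theta+O\Big(\frac Mk\Big)+o(1).$$
Here we used $\int_B\sin^{-a}\theta\,d\theta=O(M)$.

The functions $e^{2ik\theta}$ are orthogonal on $(0,\pi)$. By Bessel's inequality, the squares of the oscillatory terms sum over $k$ to at most
$$C\int_Bp_j^4\,d\theta\le CM\bar v .$$
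Thus, for fixed $\eta\in(0,1)$ and every $j$, all but $C_\eta M$ indices $k$ satisfy $|\sigma_{jk}^2-v_j|\le\eta\bar v$.

Since $a\le2$, we have $M\le C\sqrt\lambda=o(\sqrt m)$. Ranks $r\le\sqrt m$ give nonpositive terms in (5), so the exceptional indices do not affect the upper bound $W\le(1+\eta)\bar v\ln(n^2/m)$. Taking $v_j=\bar v$ and $r=\lfloor n/2\rfloor$ gives the matching lower bound. Therefore
$$W\sim\bar v\ln(n^2/m). \tag{13}$$

*Step 2: the value of $\bar v$.* If $a<2$, then $\kappa_\alpha<\infty$ by (3). For each fixed $j$, the number $v_j$ converges from below to the integral over $(0,\pi)$. Hence $\bar v\to\kappa_\alpha$.

If $a=2$, then $\rho=\frac12\sin\theta$ and $v_0\le1$. For $j\ge1$, put $t_j=\max\{\theta_0,1/(2j+1)\}$. The part of $B$ where $\sin\theta<t_j$ contributes $O(1)$ to $v_j$, because $p_j^2\le2j+1$. On the remaining part, (4) gives
$$v_j=\frac2{\pi^2}\int_{\sin\theta\ge t_j}\frac{1+\sin(2j+1)\theta}{\sin\theta}\,d\theta+O(1)=\frac4{\pi^2}\ln\frac1{t_j}+O(1).$$
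The oscillatory integral is $O(1/(jt_j))=O(1)$ by the second mean value theorem on each half of the interval. Since $t_{n-1}=\theta_0=\lambda^{-1/2}$, we obtain $\bar v=(2/\pi^2)\ln\lambda+O(1)$.

*Step 3: proof of (i) and (ii).* By (12), (13) and Step 2, condition (A1) holds and $s_*\asymp\sqrt{\lambda/\bar v}$. Consequently,
$$s_*\theta_0\asymp\begin{cases}\lambda^{1/2-1/a},&a<2,\\(\ln\lambda)^{-1/2},&a=2,\end{cases}$$
which tends to zero in both cases. This gives (A2), because $M/(s_*v)\asymp s_*\theta_0$. It also gives (A3) by (11), and (A4) by Lemma 2. Theorem 1 and (13) now prove (i) and (ii).

*Step 4: proof of (iii).* For $a>2$, (12) gives $\sigma_{jk}^2\le C\lambda\theta_0^2$. By Proposition 2(a), for $t\ge1$,
$$\mathbb P(|D_{jk}^B|\ge t\theta_0)\le2n^{-ct}.$$
A union bound and (11) give $\nu=O_P(\theta_0)$. If $s\theta_0\to0$, then $Z_s$ and $\delta_s$ are at most $s\nu=o_P(1)$. Hence $E_s=o_P(1)$, and $\mathbb P(s(\Phi)\ge s)\to1$.

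Conversely, suppose that $s(\Phi)\ge s$. Then any $s$ columns are linearly independent, since otherwise a nonzero $s$-sparse vector would give zero data. By Proposition 1, $E_s\le1$.

Let $\Gamma=A^\top A$ and $\nu'=\max_{j,k}|(\Gamma-I)_{jk}|=o_P(1)$. For $|S|\le s$, put $H=\Gamma_{SS}^{-1}$. By block inversion, the coefficients of the projection of $A_j$, $j\in S$, onto the other columns of $A_S$ are $\beta_k=-H_{jk}/H_{jj}$. They satisfy $\sum_k|\beta_k|\le E_s\le1$, and
$$\frac1{H_{jj}}=\Gamma_{jj}-\sum_{k\in S\setminus\{j\}}\Gamma_{jk}\beta_k\ge1-2\nu' .$$
When $\nu'<1/2$, every absolute row sum of $H$ is therefore at most $2/(1-2\nu')$. All eigenvalues of $\Gamma_{SS}$ are then at least $\frac12-\nu'$, for every such $S$.

Column normalization changes these eigenvalues only by a factor $1+o_P(1)$. If $s\theta_0\to\infty$, Lemma 3 shows that this event has probability tending to zero. Together, the two directions give $s(\Phi)\asymp_P1/\theta_0$. □

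Let $s_{\rm st}(\Phi)$ be the largest $s$ such that $\|\Phi\mathbf c\|_2\ge\frac12\sqrt m\,\|\mathbf c\|_2$ for all $s$-sparse $\mathbf c$. This is the sparsity up to which least squares is uniformly stable when the support is known.

**Corollary 2.** *Under the assumptions of Theorem 3,*
$$\frac{s(\Phi)}{s_{\rm st}(\Phi)}\asymp_P\begin{cases}\lambda^{\alpha/(2\alpha+2)},&-1/2<\alpha<0,\\(\ln\lambda)^{-1/2},&\alpha=0,\\1,&\alpha>0.\end{cases}$$

**Proof.** Lemmas 2 and 3 give $s_{\rm st}(\Phi)\asymp_P\lambda^{1/a}$. Compare this with Theorem 3. □

**Remark 2.** Lemma 3 limits every decoder. Suppose the data are $\Phi\mathbf c/\sqrt m+\boldsymbol\epsilon$ with $\|\boldsymbol\epsilon\|_2\le\varepsilon$. If $s\theta_0\to\infty$, then, with probability tending to one, two $s$-sparse vectors at a distance much larger than $\varepsilon$ can produce the same data. They may be chosen with the same support and with arbitrarily large coefficients. No method can then guarantee an error $O(\varepsilon)$.

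**Remark 3.** Below its threshold, OMP is stable. For normalized columns, let $\gamma$ be the smallest eigenvalue of $A_S^\top A_S$ on the true support $S$. The argument of Cai and Wang [18] shows that OMP with stopping rule $\|\mathbf r\|_2\le\varepsilon$ finds $S$ if $E_s<1$ and all nonzero coefficients exceed $2\varepsilon/((1-E_s)\gamma)$.

In Theorem 2 and Theorem 3(i), (ii), with $s\le\tau s_*$ and fixed $\tau<1$, this coefficient bound is at most $(2+o_P(1))\varepsilon/(1-\tau)$. The resulting error is at most $(1+o_P(1))\varepsilon$. The same holds with $\tau=0$ in case (iii) when $s\theta_0\to0$.

## 4. Commonly Used Orthonormal Systems

### 4.1. Trigonometric, Chebyshev and Preconditioned Legendre Systems

We use the orthonormal trigonometric system $1,\sqrt2\cos k\theta,\sqrt2\sin k\theta$ and the Chebyshev system $1,\sqrt2\cos(k\arccos x)$. The preconditioned Legendre system is $Q_k=\sqrt{\pi\rho}\,p_k$ with $\alpha=0$, sampled from the Chebyshev measure.

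**Corollary 3.** *Under (2), each of these three systems satisfies*
$$s(\Phi)\sim_P\sqrt{m/\ln(n^2/m)}.$$
*No real system with a fixed uniform bound has an asymptotically larger threshold.*

**Proof.** In view of (8), it suffices to bound $W$ from above. For the first two systems, direct integration gives $q_{jk}\le1$ whenever $j\ne k$. For the third, (4) gives
$$q_{jk}=1+\frac1\pi\int_0^\pi Q_j^2\sin(2k+1)\theta\,d\theta+O\Big(\frac{\ln(k+1)}k\Big)\qquad(k\ge1).$$
By Bessel's inequality, each row has at most $C_\eta$ entries above $1+\eta$. Since $m\to\infty$, we obtain $W\le(1+\eta)\ln(n^2/m)$ for large $n$. □

The table restates the thresholds as numbers of samples. It is obtained by solving the formulas above for $m$ within the range (2).

| System | Samples needed by OMP with $s$ iterations |
|---|---|
| Trigonometric, Chebyshev, preconditioned Legendre | $(2+o(1))\,s^2\ln(n/s)$ |
| Ultraspherical, $-1/2<\alpha<0$ | $(2\kappa_\alpha+o(1))\,s^2\ln(n/s)$ |
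| Legendre, uniform points | $(8/\pi^2+o(1))\,s^2\ln s\,\ln(n/s)$ |
| Ultraspherical, $\alpha>0$ | order $s^{2\alpha+2}\ln n$ |

For the preconditioned Legendre system, condition (1) with the value $K^2=3$ used in [5] asks for at least eight times the number in the first row.

### 4.2. Tensor Products of Chebyshev Polynomials

This example shows that the maximum over $r$ in (5) is needed. Fix $d$ and take degrees below $p$ in each of $d$ variables. Then $n=p^d$, $K^2=2^d$, and
$$q_{jk}=(3/2)^{\#\{l:\ j_l=k_l\ne0\}}.$$
For $1\le i\le d$, each row has $O(p^i)$ off-diagonal entries that are at least $(3/2)^{d-i}$. A row whose index has no zero coordinate has at least $(p-1)^i$ such entries. Hence
$$W=\max_{1\le i\le d}\ (3/2)^{d-i}\ln\frac{p^{2i}}m+O(1).$$
For $d\ge2$ and $\ln m=o(\ln p)$, this gives $W\sim\frac{16}9(3/2)^d\ln p$. The dependence on the dimension is $(3/2)^d$, whereas (1) contains $d\,2^d$.

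## 5. Conclusions

In the range (2), the uniform bound only gives an upper estimate for the number of samples that OMP needs. For real systems with a fixed bound, the exact threshold is determined by mixed fourth moments. The three systems of [5] share the optimal value.

Without preconditioning, ultraspherical polynomials fall into three regimes. The absence of preconditioning costs OMP a constant factor for $-1/2<\alpha<0$, a logarithm for Legendre polynomials, and a power of $s$ for $\alpha>0$. In the last regime, every stable method pays the same price up to a constant.

The results are asymptotic and concern the simultaneous recovery of all sparse polynomials. We have not determined the leading constant for $\alpha>0$ or the width of the transition.
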